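# A short proof that a near optimum solution of a QP yields an exact one

Claude

*Autonomous unpublished manuscript*

**Abstract**

Take a quadratic program with integer data, $m$ inequality constraints, any number of equality constraints, and a finite infimum. Let $L$ be its size, measured on its Karush-Kuhn-Tucker matrix. For a convex objective, Mizuno and Murty showed how to turn a feasible solution less than $2^{-2L}$ above the infimum into an optimum solution, in $m$ iterations of up to three linear systems each. We give a short proof built on a single linear system. If the system is solvable, it supplies a descent step. If it is not, the current objective value has a small denominator. The proof uses only linear algebra and does not need convexity, and the algorithm solves at most $m+1$ systems in all.

**Key Words:** Quadratic programming, near optimum solution, exact solution, purification.

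## 1 Introduction

Interior point methods for convex quadratic programs, such as that of Monteiro and Adler [7], stop close to an optimum, so a final rounding step is needed. For linear programs this step is classical [8]. Mizuno and Murty [6] extended it to a convex quadratic program (QP) for which only a primal solution is known.

Their proof, the simplest earlier one we know, has two separate parts. The first bounds the denominator of the optimum value on every face of the feasible region. It rests on the existence of optimum solutions and on the Karush-Kuhn-Tucker (KKT) conditions with complementarity. The second minimizes the objective on the affine hull of the current face. It eliminates variables, tests whether the reduced problem is bounded, and otherwise finds a ray and a sufficiently low point on it.

In this note both parts are replaced by one question: is a certain symmetric linear system solvable? The matrix of the system has the current objective value in its corner. If there is no solution, the last row depends on the others, and Cramer's rule bounds the denominator of that value. If there is a solution, it gives a direction of slope $-1$, and a ratio test completes the step. So there is no optimization subproblem, no elimination of variables, and no separate unbounded case. Nor do we use an existence theorem or optimality conditions.

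For any QP with integer data, size $L$, $m$ inequalities and a finite infimum, convex or not, we obtain in this way an optimum solution from a feasible one less than $2^{-2L}$ above the infimum, after solving at most $m+1$ linear systems.

Several ingredients are borrowed. The scheme of keeping active constraints active, and the use of the gap between fractions, come from [6] and from linear programming. Bounding solutions of a QP by determinants is standard; see Kozlov, Tarasov and Khachiyan [5] and, for the nonconvex case, Vavasis [10]. Our direction is a Newton direction whose scale factor may vanish or change sign, as in the methods of Branin [2] and Smale [9]. Active-set methods also obtain directions of arbitrary curvature from KKT systems [4]. What we add is the observation that the unsolvability of the system for the direction is itself the arithmetic fact that the rounding needs.

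## 2 The algorithm

The problem is

$$
\begin{array}{lll}
P & \text{Minimize} & q(x)=\frac12 x^TQx+c^Tx\\
 & \text{subject to} & a_i^Tx=b_i,\ i\in I,\\
 & & a_i^Tx\ge b_i,\ i\in J,
\end{array}
$$

where the data are integers, $Q$ is symmetric, and $m=\#J$. Let $\bar A$ be the matrix with rows $a_i^T$, $i\in I\cup J$. By the size of $P$ we mean any number $L\ge1$ such that

$$
2|\Delta|\le 2^L\quad\text{for every subdeterminant }\Delta\text{ of }\begin{pmatrix}Q&\bar A^T\\ \bar A&0\end{pmatrix}.
$$

The number of bits of this KKT matrix, signs included, is such a number, because $|\Delta|\le\prod(1+|k_{ij}|)$, the product being over its entries $k_{ij}$. Remark 1 shows that the convention of [6] is covered as well. We assume that the infimum $v^*$ of $P$ is finite and that we are given a feasible $x^1$ with

$$
q(x^1)-v^*<2^{-2L}. \tag{1}
$$

For a feasible $x$, let $Ax=b$ list all the constraints that are active (hold with equality) at $x$. The rows of $A$ need not be independent. Consider the following linear system in the vectors $z,y$ and the scalar $t$:

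$$
\begin{pmatrix}Q&A^T&c\\ A&0&-b\\ c^T&-b^T&-2q(x)\end{pmatrix}
\begin{pmatrix}z\\ y\\ t\end{pmatrix}
=\begin{pmatrix}0\\ 0\\ -1\end{pmatrix}. \tag{2}
$$

Call $x$ *terminal* if (2) has no solution.

Suppose first that $x$ is terminal, and put

$$
K=\begin{pmatrix}Q&A^T\\ A&0\end{pmatrix},\qquad p=\begin{pmatrix}c\\ -b\end{pmatrix}.
$$

The last row of the matrix in (2) vanishes on the null space of the other rows, since otherwise a null vector could be scaled to a solution. It is therefore a linear combination of those rows: for some $u$,

$$
u^TK=p^T,\qquad u^Tp=-2q(x). \tag{3}
$$

As $K$ is symmetric, the integer system $Kw=p$ is solvable. Let $w$ be a basic solution. By Cramer's rule, $\Delta w$ is integral for some nonzero subdeterminant $\Delta$ of $K$ (take $w=0$ and $\Delta=1$ if $K=0$). Now $-2q(x)=u^TKw=p^Tw$, so $2\Delta q(x)$ is an integer. This proves our first statement.

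**Proposition 1** *If $x$ is terminal, then $q(x)$ is a fraction with denominator at most $2^L$.*

### Procedure for Reaching a Terminal Point

Suppose instead that (2) has a solution $(z,y,t)$. Put $d=z-tx$, and let $g=Qx+c$ be the gradient at $x$. Then

$$
Qd+A^Ty+tg=0,\qquad Ad=0,\qquad g^Td=-1. \tag{4}
$$

The first two equations restate the first two block rows of (2). For the third, add $x^T$ times the first block row to the last row, and use $Ax=b$ and $2q(x)=g^Tx+c^Tx$.

Multiplying the first equation of (4) by $d^T$ gives $d^TQd=t$. Hence

$$
q(x+sd)=q(x)-s+\tfrac12ts^2\le q(x)-\tfrac12 s\qquad\text{whenever } s\ge0 \text{ and } st\le1. \tag{5}
$$

The procedure starts at any feasible $x$ and repeats the following pass.

> Solve (2), and stop if it has no solution. Otherwise put $d=z-tx$, and find by a ratio test the largest $s\ge0$ such that $x+sd$ is feasible and $st\le 1$. Replace $x$ by $x+sd$, and stop if $st=1$.

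Since $v^*$ is finite, (5) shows that the largest $s$ exists. It also shows that $q$ does not increase. Since $Ad=0$, active constraints stay active. If $st<1$, the step was limited by an inequality that was inactive and is now active. So at most $m$ passes end without stopping.

If a pass stops with $st=1$, the gradient at the new point is $g+sQd=-sA^Ty$, a combination of active rows. The last two equations of (4) are then incompatible at the new point, so that point is terminal. We have shown the following.

**Proposition 2** *From any feasible point, the procedure reaches a terminal point of no larger objective value in at most $m+1$ passes.*

### Computing an Exact Optimum Solution from $x^1$

Run the procedure from $x^1$, and let $\bar x$ be the terminal point reached. Suppose that some feasible point has a smaller value than $\bar x$. Started from that point, the procedure would reach a terminal point $\hat x$ with

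$$
v^*\le q(\hat x)<q(\bar x)\le q(x^1)<v^*+2^{-2L}.
$$

But by Proposition 1, $q(\hat x)$ and $q(\bar x)$ are distinct fractions with denominators at most $2^L$, so they differ by at least $2^{-2L}$. This contradiction shows that $\bar x$ is optimal, and completes the proof of the theorem.

**Theorem** *Let $P$ have integer data, size $L$ and a finite infimum, with $Q$ symmetric but not necessarily positive semidefinite. From a feasible $x^1$ satisfying (1), the procedure finds an optimum solution of $P$ by solving at most $m+1$ systems of linear equations.*

To compare counts with [6], join the last pass to the preceding one, if there is one. For $m\ge1$ this gives at most $m$ iterations, each with one system except for the last, which has at most two. For $m=0$ one system is solved; the technique of [6] also has to solve its equality constrained problem in that case.

### Remarks

The proof above does not depend on these remarks.

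**1. The meaning of $L$.** No formula for $L$ is given in [6]. The property used there is that the optimum value of $q$ on each nonempty face has denominator at most $2^L$. For positive semidefinite $Q$, the Theorem also holds for every $L$ with that property. To see this, let $x$ be terminal and write $-u=(\zeta,\eta)$ in (3). Then

$$
Q\zeta+c=-A^T\eta,\qquad A\zeta=b,\qquad 2q(\zeta)=c^T\zeta-b^T\eta=2q(x).
$$

By convexity $\zeta$ minimizes $q$ on $\{\xi:A\xi=b\}$, and hence so does $x$. Thus $q(x)$ is the optimum value on a face, and Proposition 1 holds for this $L$. The definition of $L$ is used nowhere else.

In both papers, the size must allow for the two occurrences of $\bar A$ in the KKT matrix. Consider minimizing $\frac12(x_1^2+x_2^2)$ subject to $Nx_1+x_2=1$ and $x_2\ge0$. Written once, these data take $L_0=\log_2N+O(1)$ bits. The vertex $(1/N,0)$ is not optimal, but its value is only $1/(2N^2(N^2+1))$ above the optimum, which is less than $2^{-2L_0}$ for large $N$. Neither the technique of [6] nor ours can leave a vertex. In general, if the data written once take $L_0$ bits, one may use $L=2L_0$.

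**2. Lengths of the numbers.** If $x^1$ is rational and basic solutions of (2) are used, the procedure runs in time polynomial in the bit lengths of the data and of $x^1$.

Indeed, the columns supporting a basic solution are independent, so after the last row is deleted they have a one-dimensional null space. Hence $(z,t)$ is a multiple of an integer vector $Z$ whose nonzero entries are, up to sign, $1$ or subdeterminants of $(K\ \ p)$. The length of $Z$ is thus polynomial in that of the data.

Let $X$ be a nonzero integral multiple of $(x,1)$. The vector $(x+sd,1)=(1-st)(x,1)+s(z,t)$ lies in the span of $X$ and $Z$. If constraint $i$ becomes active, this vector is orthogonal to $h=(a_i,-b_i)$, while $h^TX\neq0$. It is therefore a multiple of $(h^TX)Z-(h^TZ)X$, which serves as the next $X$. So each such pass adds only polynomially many bits. A final pass with $st=1$ ends at $z/t$, whose length is also polynomial.

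**3. Two special cases.** A point satisfying (1) exists whenever $v^*$ is finite. So for integer data the Theorem includes the result of Frank and Wolfe [3] that a finite infimum of a QP is attained; a direct proof for real data is in [1].

When $Q=0$ we have $t=d^TQd=0$, and (4) just asks for a $d$ with $Ad=0$ and $c^Td=-1$. The procedure is then the classical one for linear programs.
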